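# A SHARP STABILITY ESTIMATE FOR MULTISTAGE STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heitsch, Römisch, and Strugarek bounded the change in the optimal value of a linear multistage stochastic program by an $L_r$-distance plus a filtration distance. Under their assumptions, both terms are replaced by weaker ones. For inputs with values in a cube, the new estimate leads to a distance of probability distributions defined by cut norms. Up to constant factors, this distance equals the largest difference of optimal values over all programs with relatively complete recourse whose decisions, coefficients, and Hoffman constants obey a fixed Euclidean bound. The factors do not depend on the numbers of variables and constraints. The distance is at most a multiple of the nested distance and can be exponentially smaller already for four stages. For a fixed number $T\ge3$ of stages and a fixed input dimension $d$, every input on the cube admits one tree with $\exp(O(\varepsilon^{-2(T-2)}\ln\frac1\varepsilon))$ scenarios that is $\varepsilon$-accurate for all these programs. The order of the exponent is optimal if $d\ge5$.

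**Key words.** stochastic programming, multistage, stability, filtration, nested distance, cut norm, scenario tree

**AMS subject classification.** 90C15

## 1. Introduction.

A decision maker observes a stochastic process $\xi=(\xi_1,\dots,\xi_T)$, $T\ge2$, stage by stage and acts after each observation. We call $\xi$ an *input* if $\xi_1$ is deterministic and every $\xi_t$ takes values in $\Xi$, where $\Xi$ is either $\mathbb R^d$ or the cube $[-1,1]^d$. Let $\mathcal F_t$ be the $\sigma$-field generated by $\xi^t:=(\xi_1,\dots,\xi_t)$. We study the optimal value $v(\xi)$ of the *linear multistage stochastic program*

$$
\min\left\{\mathbb E\Big[\sum_{t=1}^T\langle b_t(\xi_t),x_t\rangle\Big]\ \middle|\ \begin{array}{l}x_t\in X_t,\ x_t\text{ is }\mathcal F_t\text{-measurable},\ t=1,\dots,T,\\ A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}=h_t(\xi_t),\ t=2,\dots,T\end{array}\right\}.\tag{1.1}
$$

Here the $X_t\subseteq\mathbb R^{m_t}$ are nonempty polyhedra, the $A_{t,0}$ are fixed $(n_t,m_t)$-matrices, and $b_t$, $h_t$, $A_{t,1}$ are affine functions. The value depends only on the distribution $P$ of $\xi$, and we also write $v(P)$.

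In computations, $\xi$ is replaced by a simpler input $\tilde\xi$ with distribution $Q$ and filtration $(\tilde{\mathcal F}_t)$. Heitsch, Römisch, and Strugarek [10, Theorem 2.1] proved the local estimate

$$
|v(\xi)-v(\tilde\xi)|\le L\big(\|\xi-\tilde\xi\|_r+D_{\rm f}(\xi,\tilde\xi)\big).\tag{1.2}
$$

The filtration distance $D_{\rm f}$ measures how far nearly optimal decisions for one input are from being nonanticipative for the other. A variant that does not involve solutions appears in [9]. Küchler [12] avoids the filtration distance when conditional distributions depend continuously on the past; see [11, 23] for extensions. A recent Hölder estimate [5] uses a Gromov–Wasserstein distance.

The standard tool for arbitrary distributions is the nested distance of Pflug and Pichler [15, 16]. Call a coupling of $P$ and $Q$ *causal* if, for every $t$, $\xi^t$ and $\tilde\xi$ are conditionally independent given $\tilde\xi^t$. Let $\mathrm{cd}_r(P,Q)$ be the infimum of $\|\xi-\tilde\xi\|_r$ over causal couplings. The *nested distance* $\mathrm{nd}_r(P,Q)$ is the infimum over couplings that are causal in both directions, so $\mathrm{cd}_r\le\mathrm{nd}_r$. Both are used to bound differences of optimal values [1, 4, 16], also for nonlinear models, which we do not treat. Qualitative converses show that suitable optimization problems separate processes and generate the topology of the nested distance [3, 15].

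These converses leave a quantitative question open. Which distance do linear multistage programs actually require? In the language of [18], one asks for the minimal information distance of the model class.

Our answer has two parts. Theorem 2.1 strengthens (1.2) under the hypotheses of [10] and also contains the causal and nested distance estimates for (1.1). The main result, Theorem 2.2, concerns inputs on the cube and programs with relatively complete recourse whose decisions, coefficients, and Hoffman constants are bounded by a number $\kappa\ge2$. It shows that the largest value of $v(Q)-v(P)$ over these programs is equivalent to an explicit *cut distance*, with constants depending only on $T$, $d$, and $\kappa$. Example 2.6 shows that the gain over both (1.2) and the causal and nested distances can be exponential. Section 3 derives consequences for the size of scenario trees.

Several ideas are borrowed. Transferring a policy by conditional expectations and projections is the method of [10], and our filtration term occurs in an intermediate step there, before Jensen's inequality is applied. Cut norms and their link with Grothendieck's inequality come from [2, 7]. Our test functions for causality are those of [4, Proposition 2.4], and our data term is related to barycentric transport costs [8]. The converse follows the minimax pattern of Le Cam's randomization criterion [13]. The tree construction adapts the pinning argument of [14, 19].

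## 2. Stability of optimal values.

Vectors carry the Euclidean norm and matrices the spectral norm. For processes, $\|\xi\|_r:=(\sum_t\mathbb E\|\xi_t\|^r)^{1/r}$. As in [10], inputs belong to $L_r$ and decisions to $L_{r'}$. We need a third exponent $p\le r'$.

| Case | Random data | $r$ | $r'$ | $p$ |
|---|---|---|---|---|
| (a) | costs only | $r\ge1$ | $r/(r-1)$ | $r/(r-1)$ |
| (b) | right-hand sides only | $r\ge1$ | $r$ | $1$ |
| (c) | costs and right-hand sides | $2$ | $2$ | $2$ |
| (d) | $b_t$, $h_t$, and $A_{t,1}$ | $T$ | $\infty$ | $T$ |

Let $F(\xi,x)$ be the objective of (1.1), and let $l_\varepsilon(\xi)$ be the set of feasible $x\in L_{r'}$ with $F(\xi,x)\le v(\xi)+\varepsilon$. An input has *relatively complete recourse* if, for each $t\ge2$ and all nonanticipative $x_1,\dots,x_{t-1}\in L_{r'}$ that satisfy the constraints of the first $t-1$ stages, the constraints of stage $t$ almost surely have a solution. For $\Xi=\mathbb R^d$, the following are the conditions used in [10].

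(A1) There is $\delta>0$ such that all inputs $\tilde\xi$ with $\|\tilde\xi-\xi\|_r\le\delta$ have relatively complete recourse.

(A2) For these inputs $v(\tilde\xi)$ is finite, and for some $\alpha>0$ the sets $l_\alpha(\tilde\xi)$ lie in one bounded subset of $L_{r'}$.

(A3) $\xi\in L_r$.

The filtration distance in (1.2) is

$$
D_{\rm f}(\xi,\tilde\xi)=\sup_{0<\varepsilon\le\alpha}\ \inf_{x\in l_\varepsilon(\xi),\,\tilde x\in l_\varepsilon(\tilde\xi)}\ \sum_{t=2}^{T-1}\max\big\{\|x_t-\mathbb E[x_t|\tilde{\mathcal F}_t]\|_{r'},\|\tilde x_t-\mathbb E[\tilde x_t|\mathcal F_t]\|_{r'}\big\}.
$$

Policies are Borel functions of the input. Hence level sets and the recourse property carry over to any copy of the input, and we may realize $(\xi,\tilde\xi)$ under any coupling $\pi$ of $P$ and $Q$. Given $\pi$, put $\Delta_{t,i}:=\xi_{t,i}-\tilde\xi_{t,i}$ for $i=1,\dots,d$ and

$$
H_{t,i}f:=\mathbb E[f\Delta_{t,i}|\tilde{\mathcal F}_t],\qquad J_tf:=\mathbb E[f|\tilde{\mathcal F}_{t+1}]-\mathbb E[f|\tilde{\mathcal F}_t].
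$$

These operators act on vectors componentwise. Let $\mathcal B_t$ and $\tilde{\mathcal B}_t$ be the sets of $\mathcal F_t$- and $\tilde{\mathcal F}_t$-measurable functions with values in $[-1,1]$. We define

$$
C_r(\pi):=\sum_{t=1}^T\sum_{i=1}^d\big\|\mathbb E[\Delta_{t,i}|\mathcal F_t]\big\|_r+\sum_{t=2}^T\sum_{i=1}^d\sup_{f\in\mathcal B_{t-1}}\|H_{t,i}f\|_r,\tag{2.1}
$$

$$
D(\xi,\tilde\xi):=\inf_\pi\Big\{C_r(\pi)+\sup_{0<\varepsilon\le\alpha}\ \inf_{x\in l_\varepsilon(\xi)}\sum_{t=2}^{T-1}\|J_tx_t\|_p\Big\}.\tag{2.2}
$$

Thus the filtration term charges a decision $x_t$ only for the information about it that $\tilde\xi$ reveals in the next step.

**THEOREM 2.1.** *Assume* (A1)–(A3). *There is $L>0$ such that all inputs $\tilde\xi$ with $\|\tilde\xi-\xi\|_r<\delta$ satisfy*

$$
-L\,D(\tilde\xi,\xi)\le v(\tilde\xi)-v(\xi)\le L\,D(\xi,\tilde\xi).\tag{2.3}
$$

*Moreover,*

$$
D(\xi,\tilde\xi)\le\min\big\{2dT\|\xi-\tilde\xi\|_r+D_{\rm f}(\xi,\tilde\xi),\ 2dT\,\mathrm{cd}_r(P,Q)\big\},\tag{2.4}
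$$

*and the same holds with the two inputs exchanged.*

*Proof.* Jensen's inequality gives $C_r(\pi)\le2dT\|\xi-\tilde\xi\|_r$. It also gives $\|J_tx_t\|_p\le\|x_t-\mathbb E[x_t|\tilde{\mathcal F}_t]\|_{r'}$. Under a causal coupling, $J_t$ vanishes on $\mathcal F_t$-measurable functions. This proves (2.4).

We prove the upper estimate in (2.3) using only that both inputs lie in the open ball from (A1). The lower estimate then follows by exchanging them.

The mapping $M_t(u):=\{x\in X_t:A_{t,0}x=u\}$ has a polyhedral graph. By [20, Example 9.35], there is a least number $\lambda_t<\infty$, its *Hoffman constant*, such that

$$
\operatorname{dist}(x,M_t(u'))\le\lambda_t\|u-u'\|\quad\text{whenever }x\in M_t(u),\ M_t(u')\ne\emptyset.\tag{2.5}
$$

Let $b_t^i$, $h_t^i$, $A_t^i$ be the coefficients of $z_i$ in $b_t(z)$, $h_t(z)$, $A_{t,1}(z)$. Fix a coupling and a policy $x$ that is feasible for $\xi$. In case (d), assume for the moment that $\tilde\xi$ is bounded.

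Put $y_t:=\mathbb E[x_t|\tilde{\mathcal F}_t]\in X_t$. Then

$$
F(\tilde\xi,y)=F(\xi,x)-\sum_{t,i}\mathbb E\big[\mathbb E[\Delta_{t,i}|\mathcal F_t]\,\langle b_t^i,x_t\rangle\big].
$$

Conditioning the constraints for $x$ on $\tilde{\mathcal F}_t$ shows that the residual of $y$ is

$$
\begin{aligned}\rho_t&:=A_{t,0}y_t+A_{t,1}(\tilde\xi_t)y_{t-1}-h_t(\tilde\xi_t)\\&\phantom{:}=\sum_iH_{t,i}(h_t^i-A_t^ix_{t-1})-A_{t,1}(\tilde\xi_t)J_{t-1}x_{t-1},\end{aligned}
$$

where $J_1x_1=0$. Set $\hat x_1:=y_1$. Recursively, let $\hat x_t$ be the projection of $y_t$ onto $M_t(h_t(\tilde\xi_t)-A_{t,1}(\tilde\xi_t)\hat x_{t-1})$, which is nonempty by (A1). The projection of $y$ onto $M_t(u)$ is continuous in $(y,u)$ by (2.5), so $\hat x_t$ is $\tilde{\mathcal F}_t$-measurable. Since $y_t\in M_t(A_{t,0}y_t)$,

$$
\|\hat x_t-y_t\|\le\lambda_t\big(\|\rho_t\|+\|A_{t,1}(\tilde\xi_t)\|\,\|\hat x_{t-1}-y_{t-1}\|\big).
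$$

The definition of $\rho_t$ shows that $\rho_t\in L_{r'}$. Hence $\hat x_t\in L_{r'}$ at each step, and $\hat x$ is feasible for $\tilde\xi$. Iterating the last inequality gives $v(\tilde\xi)\le F(\tilde\xi,y)+\sum_{t\ge2}\mathbb E[w_t\|\rho_t\|]$, where

$$
w_t:=\lambda_t\sum_{s=t}^T\|b_s(\tilde\xi_s)\|\prod_{j=t+1}^s\lambda_j\|A_{j,1}(\tilde\xi_j)\|.
$$

Consequently,

$$
\begin{aligned}
v(\tilde\xi)-F(\xi,x)\le{}&\sum_{t,i}\mathbb E\big|\mathbb E[\Delta_{t,i}|\mathcal F_t]\,\langle b_t^i,x_t\rangle\big|+\sum_{t\ge2,\,i}\mathbb E\big[w_t\|H_{t,i}(h_t^i-A_t^ix_{t-1})\|\big]\\
&+\sum_{t\ge3}\mathbb E\big[w_t\|A_{t,1}(\tilde\xi_t)\|\,\|J_{t-1}x_{t-1}\|\big].
\end{aligned}\tag{2.6}
$$

Now let $x\in l_\varepsilon(\xi)$ with $\varepsilon\le\alpha$, so that $\|x\|_{r'}$ is uniformly bounded by (A2). The weights $w_t$ ($t\ge2$) and $w_t\|A_{t,1}(\tilde\xi_t)\|$ ($t\ge3$) are constant in case (b). They grow at most linearly in $\|\tilde\xi\|$ in cases (a) and (c), and at most like $\|\tilde\xi\|^{T-1}$ in case (d). In every case they are uniformly bounded in $L_{p/(p-1)}$.

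We apply Hölder's inequality to each sum in (2.6).

- The first sum vanishes in case (b). Otherwise $r/(r-1)\le r'$, and the sum is at most a constant times $C_r(\pi)$.
- The second sum vanishes in case (a). Otherwise $p\le r$, and the components of $h_t^i-A_t^ix_{t-1}$ are uniformly bounded and $\mathcal F_{t-1}$-measurable. So this sum is also at most a constant times $C_r(\pi)$.
- The third sum is at most a constant times $\sum_t\|J_tx_t\|_p$.

With $L$ independent of the inputs, $\pi$, $\varepsilon$, and $x$, we obtain

$$
v(\tilde\xi)-v(\xi)\le\varepsilon+L\Big(C_r(\pi)+\sum_{t=2}^{T-1}\|J_tx_t\|_p\Big).\tag{2.7}
$$

It remains to remove the boundedness assumption in case (d) when $\Xi=\mathbb R^d$. The inputs $\tilde\xi^{(n)}_t:=\tilde\xi_t/(1+\|\tilde\xi_t\|/n)$ are bounded, generate the filtration of $\tilde\xi$, and converge to $\tilde\xi$ in $L_T$. So (2.7) holds for $\tilde\xi^{(n)}$ with $n$ large, and its right-hand side converges to the one for $\tilde\xi$.

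Choose $x^{(n)}\in l_{1/n}(\tilde\xi^{(n)})$. By (A2), this sequence is eventually bounded in $L_\infty$. A subsequence therefore converges weakly in $L_2$ to a bounded nonanticipative $x^*$ with $x_t^*\in X_t$. The coefficients converge strongly in $L_2$, so the constraints and the objective pass to the limit. Thus $x^*$ is feasible for $\tilde\xi$, and $v(\tilde\xi)\le\limsup_nv(\tilde\xi^{(n)})$. This gives (2.7) in general.

Finally, minimize (2.7) over $x$, let $\varepsilon\to0$, and minimize over $\pi$. ∎

From now on, $\Xi=[-1,1]^d$. Replacing the decisions in (2.2) by scalar test functions gives a quantity that does not depend on the program:

$$
\gamma(P,Q):=\inf_\pi\Big\{C_1(\pi)+\sum_{t=2}^{T-1}\sup_{f\in\mathcal B_t}\|J_tf\|_1\Big\},\qquad d_\square(P,Q):=\max\{\gamma(P,Q),\gamma(Q,P)\}.\tag{2.8}
$$

The suprema are norms of operators from $L_\infty$ to $L_1$. Such norms are equivalent to cut norms [2], so we call $d_\square$ the *cut distance*. As in (2.4), $\gamma\le2dT\,\mathrm{cd}_1$ and $d_\square\le2dT\,\mathrm{nd}_1$.

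Let $\mathcal M_\kappa$ be the class of all programs (1.1), with arbitrary dimensions $m_t$ and $n_t$, that satisfy the following conditions.

(M1) Every input with values in the cube has relatively complete recourse.

(M2) For all $t$, $x\in X_t$, and $z\in\Xi$, the numbers $\|x\|$, $\|b_t(z)\|$, $\|h_t(z)\|$, $\|A_{t,1}(z)\|$, and $\lambda_t$ are at most $\kappa$.

Every program with (M1) and bounded sets $X_t$ belongs to some $\mathcal M_\kappa$. The worst change of the optimal value in this class is

$$
\Gamma_\kappa(P,Q):=\sup_{\mathcal M_\kappa}\big(v(Q)-v(P)\big).
$$

**THEOREM 2.2.** *For every $\kappa\ge2$ and all distributions $P$, $Q$ of inputs with values in $[-1,1]^d$,*

$$
\frac{\gamma(P,Q)}{3^7(dT)^{3/2}}\ \le\ \Gamma_\kappa(P,Q)\ \le\ 4T\kappa^{2T}\,\gamma(P,Q).\tag{2.9}
$$

*In particular, $\sup_{\mathcal M_\kappa}|v(P)-v(Q)|$ lies between the same two multiples of $d_\square(P,Q)$.*

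The following lemma supplies the programs needed for lower bounds, here and in section 3.

**LEMMA 2.3.** *Let $\Lambda\ge1$, and let $U_1,\dots,U_T$ be nonempty polytopes in balls of radius $\Lambda$ about the origin. Let $c_t$, $B_t$, $\bar s_t$ be affine functions of $z$ with norms at most $\Lambda$ on $\Xi$, and let the functions $\varphi_t$ be convex and $\Lambda$-Lipschitz. Put*

$$
V(P):=\inf\ \mathbb E\Big[\sum_{t=1}^T\langle c_t(\xi_t),u_t\rangle+\sum_{t=2}^T\varphi_t(u_t,s_t)\Big],\qquad s_t=B_t(\xi_t)u_{t-1}+\bar s_t(\xi_t),
$$

*where the infimum runs over nonanticipative $u$ with $u_t\in U_t$. Then $V(Q)-V(P)\le3\Lambda^3\,\Gamma_2(P,Q)$.*

*Proof.* We may assume that $\varphi_t(0,0)=0$. Dividing $u_t$ by $\Lambda$, $s_t$ by $\Lambda^2$, and the objective by $\Lambda^3$ reduces the claim to $\Lambda=1$. Then $\|s_t\|\le2$. Choose a polytope $S_t$ between the balls of radii $2$ and $3$.

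On $U_t\times S_t$, the function $\varphi_t$ is a uniform limit of maxima of finitely many supporting affine functions, one of them taken at the origin. These maxima are $1$-Lipschitz and vanish at the origin. So we may assume that $\varphi_t$ is polyhedral, and we have $|\varphi_t|<4$ on $U_t\times S_t$. Put $X_1:=U_1$ and

$$
X_t:=\{(u,s,\theta):u\in U_t,\ s\in S_t,\ \varphi_t(u,s)\le\theta\le4\}\quad(t\ge2).
$$

Use the costs $\langle c_t(\xi_t),u_t\rangle+\theta_t$, with $\theta_1:=0$, and the constraints $s_t-B_t(\xi_t)u_{t-1}=\bar s_t(\xi_t)$. This program has the form (1.1), satisfies (M1), and has optimal value $V$.

If $(u,s,\theta)\in X_t$ and $s'\in S_t$, then $(u,s',\max\{\theta,\varphi_t(u,s')\})\in X_t$. Hence $\lambda_t\le\sqrt2$. The coefficients have norms at most $\sqrt2$, and $\|x\|\le\sqrt{26}<6$ on $X_t$. Dividing all $X_t$ and $h_t$ by $3$ leaves $\lambda_t$ unchanged and gives a program in $\mathcal M_2$ with value $V/3$. ∎

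*Proof of Theorem* 2.2. We start with the upper estimate. Grothendieck's inequality (see [2]) states that, for every real matrix $(S_{jk})$ and all vectors $u_j$, $w_k$ in the unit ball of a Euclidean space,

$$
\sum_{j,k}S_{jk}\langle u_j,w_k\rangle\le K_G\max_{|f_j|,|g_k|\le1}\sum_{j,k}S_{jk}f_jg_k,
$$

where $K_G<2$ is an absolute constant. Let $S$ be a bounded linear operator from $L_\infty(\mathcal F_t)$ to $L_1$, and let $u$ be an $\mathcal F_t$-measurable vector with $\|u\|\le1$. We have $\mathbb E\|Su\|=\sup_{\|w\|\le1}\mathbb E\langle w,Su\rangle$. Approximating $u$ and $w$ uniformly by simple functions therefore yields

$$
\mathbb E\|Su\|\le2\sup_{f\in\mathcal B_t}\|Sf\|_1,\tag{2.10}
$$

whatever the dimension of $u$.

For a program in $\mathcal M_\kappa$, inequality (2.6) holds for every coupling and every feasible $x$. By (M2), the coefficients $b_t^i$, $h_t^i$, $A_t^i$ have norms at most $\kappa$. Hence

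$$
|\langle b_t^i,x_t\rangle|\le\kappa^2,\qquad\|h_t^i-A_t^ix_{t-1}\|\le2\kappa^2,\qquad w_t\le T\kappa^{2T-2}.
$$

Apply (2.10) to $H_{t,i}$ and $J_{t-1}$ in (2.6), and minimize over $x$ and $\pi$. This gives the upper estimate in (2.9).

For the lower estimate, fix $\gamma'<\gamma(P,Q)$. We construct a model as in Lemma 2.3 with $V(Q)-V(P)\ge\gamma'$.

*Step 1: one test function for all couplings.* Choose $e_t$ with $d$ components in $\mathcal B_t$ for $t=1,\dots,T$. Choose $f_{t,i}\in\mathcal B_{t-1}$ and $g_{t,i}\in\tilde{\mathcal B}_t$ for $t=2,\dots,T$ and $i=0,\dots,d$. Put $\hat g_t:=g_{t,0}-\mathbb E[g_{t,0}|\tilde{\mathcal F}_{t-1}]$. This is a function of $\tilde\xi$ that does not depend on the coupling. Consider

$$
\tau(\xi,\tilde\xi):=\sum_{t=1}^T\langle e_t,\tilde\xi_t-\xi_t\rangle+\sum_{t=2}^T\Big(\langle f_{t,0},\hat g_t\rangle+\sum_{i=1}^d(\tilde\xi_{t,i}-\xi_{t,i})\langle f_{t,i},g_{t,i}\rangle\Big),\tag{2.11}
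$$

where the inner products in the second sum are, for now, products of numbers. We have $\mathbb E_\pi[f_{t,0}\hat g_t]=\mathbb E_\pi[g_{t,0}J_{t-1}f_{t,0}]$. So the expression in braces in (2.8) equals $\sup_\tau\mathbb E_\pi\tau$.

The set of couplings is convex and weakly compact. Each $\tau$ is a finite sum of products of a bounded Borel function of $\xi$ and a bounded Borel function of $\tilde\xi$. Approximating the factors by uniformly bounded continuous functions in $L_1(P)$ and $L_1(Q)$ shows that $\pi\mapsto\mathbb E_\pi\tau$ is continuous.

The minimax theorem [21] allows us to interchange the infimum over couplings with the supremum over the convex hull of the functions $\tau$. Hence there is a finite convex combination $\tau=\sum_k\mu_k\tau^k$ with

$$
\mathbb E_\pi\tau\ge\gamma'\quad\text{for all couplings }\pi.\tag{2.12}
$$

This combination again has the form (2.11), with $e_t=\sum_k\mu_ke_t^k$ and the vectors

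$$
f_{t,i}=(\sqrt{\mu_k}\,f_{t,i}^k)_k,\qquad g_{t,i}=(\sqrt{\mu_k}\,g_{t,i}^k)_k.
$$

They take values in the box $Z:=\prod_k[-\sqrt{\mu_k},\sqrt{\mu_k}]$, which lies in the Euclidean unit ball.

*Step 2: a convex terminal cost.* We keep the functions $g_{t,i}$ fixed and regard

$$
a_t:=(e_t,f_{t+1,0},\dots,f_{t+1,d})\in[-1,1]^d\times Z^{d+1}\quad(t<T),\qquad a_T:=e_T\in[-1,1]^d,
$$

as decision variables. The functions from Step 1 form a nonanticipative policy $a^*$ for $\xi$. For a path $z\in\Xi^T$ and decisions $a$, let $R_1$ be empty and put

$$
R_t:=(R_{t-1},a_{t-1},z_{t,1}f_{t,1},\dots,z_{t,d}f_{t,d})\quad(t\ge2),\qquad R(z,a):=(R_T,a_T).
$$

Define a vector $W=W(\tilde\xi)$ by giving the blocks $e_t$, $f_{t,0}$, $f_{t,i}$, and $z_{t,i}f_{t,i}$ of $R$ the coefficients $-\tilde\xi_t$, $-\hat g_t$, $-\tilde\xi_{t,i}g_{t,i}$, and $g_{t,i}$, respectively. Then

$$
\langle R(z,a),W\rangle=-\sum_{t=1}^T\langle e_t,\tilde\xi_t\rangle-\sum_{t=2}^T\Big(\langle f_{t,0},\hat g_t\rangle+\sum_{i=1}^d(\tilde\xi_{t,i}-z_{t,i})\langle f_{t,i},g_{t,i}\rangle\Big).\tag{2.13}
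$$

Moreover, $\|R\|^2\le T(3d+1)$ and $\|W\|^2\le T(3d+4)$. Both norms are thus at most $\Lambda_0:=3\sqrt{dT}$.

Write $R^*:=R(\xi,a^*)$, so that $\tau=-\sum_t\langle e_t^*,\xi_t\rangle-\langle R^*,W\rangle$. We use Kantorovich duality for compactly supported distributions [22, Theorem 5.10]. It provides a continuous function $\psi$ on the support of $W$ such that, with $\Phi(u):=\max_w\{\langle u,w\rangle-\psi(w)\}$,

$$
\mathbb E\Phi(R^*)+\mathbb E\psi(W)=\max\mathbb E\langle R^*,W\rangle.
$$

The maximum on the right runs over the couplings of $R^*$ and $W$. Each of them is induced by a coupling of $P$ and $Q$: draw $\xi$ given $R^*$ and $\tilde\xi$ given $W$. Hence (2.12) gives

$$
\mathbb E\Big[\sum_t\langle e_t^*,\xi_t\rangle+\Phi(R^*)\Big]\le-\gamma'-\mathbb E\psi(W).\tag{2.14}
$$

For an input $\eta$, let $V$ be the infimum of $\mathbb E[\sum_t\langle e_t,\eta_t\rangle+\Phi(R(\eta,a))]$ over nonanticipative $a$. By (2.14), $V(P)\le-\gamma'-\mathbb E\psi(W)$.

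Now let $a$ be any nonanticipative policy for $\tilde\xi$. From $\Phi(R)\ge\langle R,W\rangle-\psi(W)$ and (2.13) with $z=\tilde\xi$, we get

$$
\sum_t\langle e_t,\tilde\xi_t\rangle+\Phi(R(\tilde\xi,a))\ge-\psi(W)-\sum_{t\ge2}\langle f_{t,0},\hat g_t\rangle.
$$

The last sum has mean zero because $f_{t,0}$ is chosen at stage $t-1$. Therefore $V(Q)\ge-\mathbb E\psi(W)$, and $V(Q)-V(P)\ge\gamma'$.

*Step 3: stagewise form.* For $2\le t<T$, add a variable $q_t$ that stores $R_t$. It ranges over a polytope between the balls of radii $\Lambda_0$ and $2\Lambda_0$. Let $q_1$ and $q_T$ be empty. Put $u_t:=(a_t,q_t)$, take the linear costs $\langle e_t,\eta_t\rangle$, and set

$$
s_t:=(q_{t-1},a_{t-1},\eta_{t,1}f_{t,1},\dots,\eta_{t,d}f_{t,d}),\qquad\varphi_t:=\Lambda_0\|q_t-s_t\|\ \ (t<T),\qquad\varphi_T:=\Phi(s_T,a_T).
$$

The choice $q_t=R_t$ reproduces the objective of Step 2. No other choice does better, because $\Phi$ is $\Lambda_0$-Lipschitz and $\|s_T-R_T\|\le\sum_{t=2}^{T-1}\|q_t-s_t\|$. So the optimal value is still $V$.

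Lemma 2.3 applies with $\Lambda=3\Lambda_0=9\sqrt{dT}$ and gives $\gamma'\le3^7(dT)^{3/2}\Gamma_2(P,Q)$. Since $\Gamma_2\le\Gamma_\kappa$, the lower estimate follows. ∎

*Remark* 2.4 (optimality). By Theorem 2.2, every function of $(P,Q)$ that bounds $v(Q)-v(P)$ on $\mathcal M_2$ is at least a constant multiple of $\gamma$. This does not exclude better estimates for a single program or for fixed dimensions $m_t$.

The function $\sup_{\mathcal M_\kappa}|v(P)-v(Q)|$ is a metric, so $d_\square$ is equivalent to a metric. Only definiteness needs an argument. From $\Delta_{t,i}^2=\Delta_{t,i}\xi_{t,i}-\Delta_{t,i}\tilde\xi_{t,i}$ we get $\|\xi-\tilde\xi\|_2^2\le2C_1(\pi)$. Hence $\gamma(P,Q)=0$ implies $P=Q$.

*Remark* 2.5 (first-stage solutions). The class $\mathcal M_\kappa$ is closed under replacing $X_1$ by one of its points. The upper estimate in (2.9) therefore holds uniformly in a fixed first-stage decision. In particular, an optimal first-stage decision for $Q$ is $8T\kappa^{2T}d_\square(P,Q)$-optimal for $P$.

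The next example compares the cut distance with the earlier distances. It uses the small discrepancy of the inner product modulo 2, a classical fact (see [6]).

*Example* 2.6. Let $T=4$, $d=1$, and $n\ge2$. Draw $a$ uniformly from $\{0,1\}^n\setminus\{0\}$. Then draw $\omega=(\omega_0,\dots,\omega_{n-1})$ uniformly from the binary vectors with $a\cdot\omega=0$ modulo 2. Independently, draw $i$ uniformly from $\{0,\dots,n-1\}$.

Put $\xi_1:=0$. Let $\xi_2$ be an injective function of $a$ with $0<|\xi_2|\le2^{-n}$ that is positive for exactly $2^{n-1}$ values of $a$. Let $\xi_3\in[-1,1]$ be an injective function of $\omega$, and let $\xi_4:=(2i+\omega_i)/(2n)$. Finally, put $\tilde\xi:=(0,0,\xi_3,\xi_4)$. We claim that

$$
d_\square(P,Q)\le3\cdot2^{-n/2},\qquad\text{whereas}\qquad\mathrm{nd}_1(P,Q)\ge\mathrm{cd}_1(P,Q)\ge\frac1{8n^2}.\tag{2.15}
$$

Under the given coupling, $C_1\le2^{1-n}$ in both directions. The filtration terms of $\gamma(Q,P)$ vanish because $\tilde{\mathcal F}_t\subseteq\mathcal F_t$. In $\gamma(P,Q)$, the term $J_3$ vanishes because $\xi_4$ and $a$ are conditionally independent given $\omega$.

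For $|g|\le1$ we have $\mathbb E[g(\omega)|a]=\hat g(0)+\hat g(a)$, where $\hat g(a):=2^{-n}\sum_\omega g(\omega)(-1)^{a\cdot\omega}$. By Parseval's identity, this conditional expectation has variance at most $1/(2^n-1)$. Hence $\|J_2f\|_1\le(2^n-1)^{-1/2}$ for $f\in\mathcal B_2$, and the first estimate follows.

Now take any causal coupling, and let $\tilde\omega$, $\tilde\imath$ be the variables encoded by $\tilde\xi$. Then $a$ is independent of $\tilde\omega$. Since $\mathbb P(\tilde\omega\ne0)\ge\frac12$, we have $a\cdot\tilde\omega=1$, and hence $\omega\ne\tilde\omega$, with probability at least $\frac14$. Given $(a,\omega,\tilde\omega)$, the index $\tilde\imath$ is uniform. So $\omega_{\tilde\imath}\ne\tilde\omega_{\tilde\imath}$ with probability at least $1/(4n)$, and on this event $|\xi_4-\tilde\xi_4|\ge1/(2n)$. This proves (2.15). In particular, no positive power of $d_\square$ bounds the causal or the nested distance up to a constant.

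To compare with (1.2), consider the program $\min\{\mathbb E[\xi_2x_2]:|x_2|\le1\}$ in $\mathcal M_2$. For $\xi$, its level sets shrink to the solution $x_2=-\operatorname{sign}\xi_2$. Since $\tilde{\mathcal F}_2$ is trivial, $D_{\rm f}\ge\|x_2-\mathbb Ex_2\|_1\ge\frac89$ under every coupling. Thus the right-hand side of (1.2) stays away from zero, while (2.9) gives an exponentially small bound for the whole class.

## 3. The size of scenario trees.

Let $N_\kappa(\varepsilon)$ be the least $N$ with the following property: for every input distribution $P$ on the cube, there is one $Q$ on the cube with at most $N$ scenarios such that $|v(P)-v(Q)|\le\varepsilon$ for all programs in $\mathcal M_\kappa$. The recent tree size bounds of [17], obtained from the nested distance, require Lipschitz continuous transition kernels. No regularity of $P$ is assumed here.

**THEOREM 3.1.** *Let $T\ge3$ and $\kappa\ge2$. There are positive constants $c$, $C$, $\varepsilon_0$, depending only on $T$, $d$, and $\kappa$, such that for $0<\varepsilon\le\varepsilon_0$*

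$$
\ln N_\kappa(\varepsilon)\le C\,\varepsilon^{-2(T-2)}\ln\tfrac1\varepsilon,
$$

*and, if $d\ge5$,*

$$
\ln N_\kappa(\varepsilon)\ge c\,\varepsilon^{-2(T-2)}\ln\tfrac1\varepsilon.
$$

*Proof.* For the upper bound, we label each node of the tree with a random number of samples of the next label. Fix an integer $n\ge2$ and $\eta\in(0,1)$. Let $q$ be a Borel map of $\Xi$ onto a set of $K=\lceil1/\eta\rceil^d$ points of $\Xi$ that moves each coordinate by at most $\eta$. Define the finite sets

$$
Z_T:=q(\Xi),\qquad Z_t:=q(\Xi)\times\bigcup_{j=0}^{n-1}Z_{t+1}^{\,j}\quad(2\le t<T).
$$

We define distributions $\mu_t(\xi^t)$ on $Z_t$ backward in time. Let $\mu_T$ be the point mass at $q(\xi_T)$. For $t<T$, put $\nu_t:=\mathbb E[\mu_{t+1}|\mathcal F_t]$. Let $\mu_t$ be the distribution of $(q(\xi_t),S_1,\dots,S_I)$, where $S_1,\dots,S_n$ are independent samples from $\nu_t$, and $I$ is independent of them and uniform on $\{0,\dots,n-1\}$.

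Given $\xi$, draw $\zeta_2,\dots,\zeta_T$ independently from $\mu_2,\dots,\mu_T$. Put $\tilde\xi_1:=\xi_1$. For $t\ge2$, let $\tilde\xi_t\in\Xi$ be an injective function of $\zeta_t$ that differs from $q(\xi_t)$ by at most $\eta$ in each coordinate. Then $\tilde{\mathcal F}_t=\sigma(\zeta_2,\dots,\zeta_t)$, and $C_1\le4dT\eta$ in both directions. The conditional distribution of $\tilde\xi^t$ given $\xi$ depends only on $\xi^t$, so the filtration terms of $\gamma(Q,P)$ vanish.

For the other direction, fix $2\le t<T$ and $f\in\mathcal B_t$. Given $(\xi^t,\zeta_2,\dots,\zeta_t)$, the label $\zeta_{t+1}$ has distribution $\nu_t$. The same is true of the unused sample $S_{I+1}$ from stage $t$. We may therefore replace $\zeta_{t+1}$ by $S_{I+1}$ when computing the distribution of $J_tf$. The sequence

$$
Y_j:=\mathbb E[f\,|\,\zeta_2,\dots,\zeta_{t-1},q(\xi_t),S_1,\dots,S_j],\qquad j=0,\dots,n,
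$$

is a martingale bounded by $1$, and $I$ is independent of $f$ and of all these conditioning variables. Hence

$$
\|J_tf\|_2^2=\frac1n\sum_{j=0}^{n-1}\|Y_{j+1}-Y_j\|_2^2\le\frac1n.
$$

It follows that $d_\square(P,Q)\le4dT\eta+T/\sqrt n$.

Since $|Z_t|\le K|Z_{t+1}|^n$, we have $\ln|Z_t|\le Tn^{T-2}\ln K$. The logarithm of the number of scenarios is thus at most $T^2n^{T-2}\ln K$. By Theorem 2.2, it suffices to take $\eta$ of order $\varepsilon$ and $n$ of order $\varepsilon^{-2}$.

For the lower bound, we use an input that discloses a large random table at stage 2 and later looks up one entry, as in the index problem of communication complexity. Let $k\ge16$ be an integer, $n:=k^4$, $\beta:=k^{-2}$, and $[n]:=\{1,\dots,n\}$. Label the points of $\{\frac1k,\frac2k,\dots,1\}^5\times\{0\}^{d-5}$ as $z^{ij}$ with $i\in[n]$ and $j\in[k]$. The functions

$$
\ell_{ij}(z):=2\|z\|^2-2\|z-z^{ij}\|^2
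$$

are affine. At $z=z^{ij}$, the function $\ell_{ij}$ exceeds all the others by at least $2\beta$.

Let $\chi:[n]^{T-2}\to[k]$ be a uniformly random map, and let $i_3,\dots,i_T$ be uniform on $[n]$, all independent. Put $\xi_1:=0$, let $\xi_2\in\Xi$ be an injective function of $\chi$, and set

$$
\xi_t:=z^{i_t1}\quad(3\le t<T),\qquad\xi_T:=z^{i_Tj}\ \text{ with }\ j=\chi(i_3,\dots,i_T).
$$

For $2\le t<T$, let $U_t$ be the polytope of nonnegative arrays $u(\iota,j)$, $\iota\in[n]^{T-t}$, $j\in[k]$, with $\sum_ju(\iota,j)=\beta^{T-t}$ for all $\iota$. It lies in the unit ball because $n\beta^2=1$. Write $u[i]$ for the subarray with first index $i$. For $3\le t<T$ and $u\in U_{t-1}$, we have $u[i]\in\beta U_t$.

Take $U_1=U_T=\{0\}$, $c_t=0$, $\varphi_2=0$, $s_t=(u_{t-1},\xi_t)$, and

$$
\varphi_t:=\max_i\big\{\|\beta u_t-u_{t-1}[i]\|+\ell_{i1}(\xi_t)\big\}\quad(3\le t<T),\qquad\varphi_T:=\max_{i,j}\big\{\ell_{ij}(\xi_T)-u_{T-1}(i,j)\big\}.
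$$

For a nonempty polytope $U\subseteq U_2$, let $V_U$ be the optimal value under the restriction $u_2\in U$. Lemma 2.3 applies to $V_U$ with $\Lambda=11\sqrt d$.

The norms in $\varphi_t$ lie in $[0,2\beta]$, and the entries of $u_{T-1}$ lie in $[0,\beta]$. Under $P$, each maximum is therefore attained at the observed index. Up to an additive constant $c_0$, the objective equals

$$
\mathbb E\Big[\sum_{t=3}^{T-1}\|\beta u_t-u_{t-1}[i_t]\|-u_{T-1}\big(i_T,\chi(i_3,\dots,i_T)\big)\Big].
$$

Let $u_t^*\in U_t$ be the array whose row $\iota$ is concentrated at $j=\chi(i_3,\dots,i_t,\iota)$. It is an $\mathcal F_t$-measurable unit vector, and $u_{t-1}^*[i_t]=\beta u_t^*$. The last term of the objective has conditional mean $-\beta\langle u_{T-1},u_{T-1}^*\rangle$ given $\mathcal F_{T-1}$. For $3\le t<T$, the Cauchy–Schwarz inequality gives

$$
\|\beta u_t-u_{t-1}[i_t]\|-\beta\langle u_t,u_t^*\rangle\ge-\langle u_{t-1}[i_t],u_t^*\rangle,
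$$

with equality for the feasible choice $u_t=u_{t-1}[i_t]/\beta$. The right-hand side has conditional mean $-\beta\langle u_{t-1},u_{t-1}^*\rangle$ given $\mathcal F_{t-1}$. Backward induction yields

$$
V_U(P)=c_0-\beta\,\mathbb E\max_{u\in U}\langle u,u_2^*\rangle,\qquad V_{U_2}(P)=c_0-\beta.\tag{3.1}
$$

Suppose that $Q$ has at most $N$ scenarios, where $\ln N\le\frac14n^{T-2}\ln k$. An optimal policy for $V_{U_2}(Q)$ exists by compactness and uses at most $N$ second-stage decisions. Let $U$ be their convex hull. Then $V_U(Q)=V_{U_2}(Q)$.

For fixed $u\in U_2$, the quantity $n^{T-2}\langle u,u_2^*\rangle$ is a sum of $n^{T-2}$ independent variables $Y\in[0,1]$ with mean $1/k$. Each satisfies $\mathbb E\,k^Y\le1+(k-1)\mathbb EY\le2$. Jensen's inequality and summation over the at most $N$ vertices of $U$ give

$$
\mathbb E\max_{u\in U}\langle u,u_2^*\rangle\le\frac{\ln N+n^{T-2}\ln2}{n^{T-2}\ln k}\le\frac12.
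$$

By (3.1) and Lemma 2.3,

$$
\frac\beta2\le\big(V_U(P)-V_U(Q)\big)+\big(V_{U_2}(Q)-V_{U_2}(P)\big)\le6\Lambda^3\sup_{\mathcal M_\kappa}|v(P)-v(Q)|.
$$

Hence $\ln N_\kappa(\varepsilon)>\frac14k^{4(T-2)}\ln k$ whenever $k\ge16$ and $k^{-2}>12\Lambda^3\varepsilon$. Taking the largest such $k$ gives the lower bound. ∎

## 4. Conclusions.

The estimate of [10] remains valid when both of its terms are weakened. For inputs on a cube and programs in $\mathcal M_\kappa$, the resulting cut distance determines the worst change of the optimal value up to constants that do not depend on the size of the program. It can be exponentially smaller than the causal and nested distances, and it yields scenario trees whose logarithmic size has the optimal worst-case order for $T\ge3$ and $d\ge5$. We have not determined the best dependence on $T$ in (2.9), a converse for unbounded inputs, or the optimal tree size for $d\le4$.

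## REFERENCES

[1] B. Acciaio, J. Backhoff-Veraguas, and A. Zalashko, *Causal optimal transport and its links to enlargement of filtrations and continuous-time stochastic optimization*, Stochastic Process. Appl., 130 (2020), pp. 2918–2953.

[2] N. Alon and A. Naor, *Approximating the cut-norm via Grothendieck's inequality*, SIAM J. Comput., 35 (2006), pp. 787–803.

[3] J. Backhoff-Veraguas, D. Bartl, M. Beiglböck, and M. Eder, *All adapted topologies are equal*, Probab. Theory Related Fields, 178 (2020), pp. 1125–1172.

[4] J. Backhoff, M. Beiglböck, Y. Lin, and A. Zalashko, *Causal transport in discrete time and applications*, SIAM J. Optim., 27 (2017), pp. 2528–2562; arXiv:1606.04062.

[5] A. Candelieri, I. Seyedi, and F. Archetti, *Fused ultrametric Gromov-Wasserstein for scenario tree generation in multistage stochastic programming*, arXiv:2609.36963, 2026.

[6] B. Chor and O. Goldreich, *Unbiased bits from sources of weak randomness and probabilistic communication complexity*, SIAM J. Comput., 17 (1988), pp. 230–261.

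[7] A. Frieze and R. Kannan, *Quick approximation to matrices and applications*, Combinatorica, 19 (1999), pp. 175–220.

[8] N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali, *Kantorovich duality for general transport costs and applications*, J. Funct. Anal., 273 (2017), pp. 3327–3405.

[9] H. Heitsch and W. Römisch, *Stability and scenario trees for multistage stochastic programs*, in Stochastic Programming: The State of the Art in Honor of George B. Dantzig, G. Infanger, ed., Springer, New York, 2011, pp. 139–164.

[10] H. Heitsch, W. Römisch, and C. Strugarek, *Stability of multistage stochastic programs*, SIAM J. Optim., 17 (2006), pp. 511–525.

[11] J. Jiang and Z. Chen, *Quantitative stability of multistage stochastic programs via calm modifications*, Oper. Res. Lett., 46 (2018), pp. 543–547.

[12] C. Küchler, *On stability of multistage stochastic programs*, SIAM J. Optim., 19 (2008), pp. 952–968.

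[13] L. Le Cam, *Sufficiency and approximate sufficiency*, Ann. Math. Statist., 35 (1964), pp. 1419–1455.

[14] A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun., 19 (2008), pp. 385–403.

[15] G. Ch. Pflug, *Version-independence and nested distributions in multistage stochastic optimization*, SIAM J. Optim., 20 (2009), pp. 1406–1420.

[16] G. Ch. Pflug and A. Pichler, *A distance for multistage stochastic optimization models*, SIAM J. Optim., 22 (2012), pp. 1–23.

[17] G. Ch. Pflug and A. Pichler, *Approximation of multistage stochastic processes*, arXiv:2611.35763, 2026.

[18] S. T. Rachev and W. Römisch, *Quantitative stability in stochastic programming: The method of probability metrics*, Math. Oper. Res., 27 (2002), pp. 792–818.

[19] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, in Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms, 2012, pp. 373–387.

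[20] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.

[21] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.

[22] C. Villani, *Optimal Transport: Old and New*, Springer, Berlin, 2009.

[23] Z. Yang, Z. Chen, and H. Xu, *Stability analysis of an integrated multistage stochastic programming and Markov decision process problem*, arXiv:2509.22194, 2025.
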